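# Exact and second-order performance bounds for approximate information states in partially observed systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate information state (AIS) is a compression of the history that predicts the reward and its own next value up to small errors. The main theorem of Subramanian, Sinha, Seraj and Mahajan (2022) bounds the loss of planning with an AIS by $2\alpha_1$, where $\alpha_t$ is the error accumulated from time $t$ onwards. Later refinements are also of first order in the errors. We improve this theorem in two ways. i) We determine the exact worst-case loss of every finite AIS model. ii) We show that the loss is of second order for generic rewards. Add to an arbitrary system a known bonus for each time and action, drawn independently with hazard rate at most $\lambda$. Then the same planning procedure has expected loss at most $4\lambda\sum_t\alpha_t^2$. This holds for any numbers of states, observations and actions, even if the AIS is chosen adversarially after the bonuses are drawn. The bound is optimal up to an absolute factor, and the exact leading constant is $2$. For discount factor $\gamma$ and bonuses of period $m$, a quadratic bound holds for every system and almost every bonus vector if and only if $\gamma^m<1/2$. Time-homogeneous bonuses that depend on a finite AIS give a quadratic bound for every $\gamma$.

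## 1. Introduction

An agent that controls a partially observed system can rarely plan with its entire history. It usually compresses the history, fits a Markov model to the compression, and solves that model. Subramanian et al. (2022) gave a general guarantee for this procedure. If the model predicts rewards to within $\varepsilon_t$ and the next compressed state to within $\delta_t$, then the loss of optimality is at most $2\alpha_1$, where $\alpha_t$ is a weighted sum of the errors from time $t$ onwards.

This bound has since been refined. Bozkurt et al. (2024) allow unbounded costs in Markov decision processes (MDPs) by using weighted norms. The errors may also depend on the realized history; see Bozkurt et al. (2026). For MDPs and total variation, Lobel and Parr (2024) found the tight nonlinear bound for policy evaluation, whose linearization is the classical bound. All these bounds are of first order in the errors.

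Faster rates are known under a margin condition, which *assumes* that states with two nearly optimal actions are rarely visited (Farahmand, 2011; Hu et al., 2021). In a finite MDP, a margin can be created by perturbing every reward, but the resulting guarantee deteriorates with the number of states (Li et al., 2020). In a partially observed system the states are histories, and there are exponentially many of them.

Our main contribution is to show that the AIS bound can be squared for generic rewards, with no structural assumption on the system. In particular:

1. In Sec. 3.1, we replace $2\alpha_t$ by the exact worst-case loss, which is computed by a dynamic program on the AIS space. No randomness is involved here.
2. In Secs. 3.2 and 3.3, we perturb the rewards by one random number per time and action and prove the bound $4\lambda\sum_t\alpha_t^2$. In Sec. 3.4, we give matching lower bounds.
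3. In Sec. 4, we treat discounted systems and find exactly when periodic perturbations suffice.

## 2. Preliminaries: Approximate information states and the first-order bound

### 2.1 Model of a partially observed system

The action set $\mathsf A$ and the observation set $\mathsf Y$ are finite, with $|\mathsf A|\ge2$. At time $t\in\{1,\dots,T\}$, the agent knows the history $H_t=(Y_{1:t-1},A_{1:t-1})$ and chooses $A_t$. The system then produces a reward $R_t$ and an observation $Y_t$. A system $M$ is specified by arbitrary functions
$$r_t(h,a)=\mathbb E[R_t\mid H_t=h,A_t=a],\qquad P_t(y\mid h,a)=\mathbb P(Y_t=y\mid H_t=h,A_t=a).$$

We write $V_t$ and $Q_t$ for the optimal value and action-value functions, and $V_t^\pi$ for the value function of a history-dependent policy $\pi$. The *loss* of $\pi$ is
$$\ell(\pi)=V_1(h_1)-V_1^\pi(h_1),$$
where $h_1$ is the empty history. Results on $\ell$ also apply from any other fixed history, because its continuation is again a system.

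### 2.2 Approximate information state and approximate dynamic programming

Write $\mu f=\int f\,d\mu$. A function class $\mathfrak F$ defines the integral probability metric $d_{\mathfrak F}(\mu,\nu)=\sup_{f\in\mathfrak F}|\mu f-\nu f|$. With $\rho_{\mathfrak F}(f)=\inf\{\rho>0:f/\rho\in\mathfrak F\}$, we have
$$|\mu f-\nu f|\le\rho_{\mathfrak F}(f)\,d_{\mathfrak F}(\mu,\nu).\tag{1}$$
For total variation we take $\mathfrak F=\{f:\operatorname{span}f\le2\}$. Then $d_{\mathfrak F}$ is the $L_1$ distance and $\rho_{\mathfrak F}=\frac12\operatorname{span}$.

**Definition 1.** An *AIS generator* with errors $(\varepsilon_t,\delta_t)$ consists of compressions $\hat Z_t=\hat\sigma_t(H_t)\in\hat{\mathsf Z}_t$ and a *model*, made of transition kernels $\hat P_t$ and bounded rewards $\hat r_t$. For all $t,h,a$, with $z=\hat\sigma_t(h)$, they satisfy:

- **(AP1)** $|r_t(h,a)-\hat r_t(z,a)|\le\varepsilon_t$.
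- **(AP2)** $d_{\mathfrak F}\big(\mathbb P(\hat Z_{t+1}\in\cdot\mid h,a),\ \hat P_t(\cdot\mid z,a)\big)\le\delta_t$.

The approximate dynamic program is $\hat V_{T+1}=0$ and
$$\hat Q_t(z,a)=\hat r_t(z,a)+\hat P_t(\cdot\mid z,a)\hat V_{t+1},\qquad \hat V_t(z)=\max_a\hat Q_t(z,a).$$
An *AIS policy* has the form $\pi_t=\hat\pi_t\circ\hat\sigma_t$, where $\hat\pi_t(z)$ is supported on the maximizers of $\hat Q_t(z,\cdot)$. We say that the generator has *accuracy* $\alpha=(\alpha_t)$ if $\alpha_{T+1}=0$ and
$$\alpha_t\ge\varepsilon_t+\rho_{\mathfrak F}(\hat V_{t+1})\delta_t+\alpha_{t+1}.\tag{2}$$
In particular, $\alpha_1\ge\dots\ge\alpha_T\ge0$.

**Theorem 2 (Subramanian et al., 2022).** *For a generator of accuracy $\alpha$, any AIS policy $\pi$, and all $t,h,a$,*
$$|Q_t(h,a)-\hat Q_t(\hat\sigma_t(h),a)|\le\alpha_t\qquad\text{and}\qquad V_t(h)-V_t^\pi(h)\le2\alpha_t.$$

**Definition 3.** A policy $\pi$ is *$\alpha$-admissible* if, for all $t$, all $h$ and all $a\in\operatorname{Supp}\pi_t(h)$,
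$$V_t(h)-V_t^\pi(h)\le2\alpha_t\qquad\text{and}\qquad V_t(h)-Q_t(h,a)\le2\alpha_t.\tag{3}$$

By Theorem 2, every AIS policy of a generator of accuracy $\alpha$ is $\alpha$-admissible. For a deterministic policy, the first inequality in (3) implies the second.

## 3. Improved bounds for approximate planning

### 3.1 The exact worst-case loss of an AIS model

Fix a model on finite spaces $\hat{\mathsf Z}_t$, a class $\mathfrak F$, errors $(\varepsilon_t,\delta_t)$, and a deterministic maximizer $\hat\pi_t$ of $\hat Q_t$. Let $\mathcal P_t(z,a)$ be the compact set of distributions within distance $\delta_t$ of $\hat P_t(\cdot\mid z,a)$. Starting from zero at time $T+1$, and writing $\hat a=\hat\pi_t(z)$, define
$$
\begin{aligned}
Q_t^+(z,a)&=\hat r_t(z,a)+\varepsilon_t+\max_{\mu\in\mathcal P_t(z,a)}\mu V_{t+1}^+,\qquad V_t^+(z)=\max_aQ_t^+(z,a),\\
V_t^-(z)&=\hat r_t(z,\hat a)-\varepsilon_t+\min_{\mu\in\mathcal P_t(z,\hat a)}\mu V_{t+1}^-,
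\end{aligned}
$$
and
$$\Lambda_t(z)=\max\Big\{\max_{a\ne\hat a}Q_t^+(z,a)-V_t^-(z),\ \ \max_{\mu\in\mathcal P_t(z,\hat a)}\mu\Lambda_{t+1}\Big\}.\tag{4}$$
This is an optimal stopping problem. Stopping corresponds to the first disagreement between the AIS policy and the optimal policy. Reward errors before that time affect both policies equally.

**Theorem 4.** *Let $\pi_t=\hat\pi_t\circ\hat\sigma_t$, and let $\alpha$ satisfy (2).*

1. ***Upper bound:** For every system and compression satisfying (AP1) and (AP2), and all $t,h$,*
$$V_t(h)-V_t^\pi(h)\le\Lambda_t(\hat\sigma_t(h))\le2\alpha_t.$$
2. ***Exactness:** For every $z\in\hat{\mathsf Z}_1$, there are such a system and compression with $\hat Z_1=z$ and $\ell(\pi)=\Lambda_1(z)$.*

**Proof.** Let $z=\hat\sigma_t(h)$. By (AP1), (AP2) and backward induction, $Q_t(h,a)\le Q_t^+(z,a)$ and $V_t^\pi(h)\ge V_t^-(z)$. Separating the action $\hat a$ in the maximum that defines $V_t(h)$ gives
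$$V_t(h)-V_t^\pi(h)=\max\Big\{\max_{a\ne\hat a}Q_t(h,a)-V_t^\pi(h),\ \ \mathbb E\big[(V_{t+1}-V_{t+1}^\pi)(H_{t+1})\mid h,\hat a\big]\Big\}.\tag{5}$$
Comparing (5) with (4) proves the first inequality by induction.

Next, (1), (2) and induction give $Q_t^+\le\hat Q_t+\alpha_t$ and $V_t^-\ge\hat V_t-\alpha_t$. Hence
$$\max_{a\ne\hat a}Q_t^+(z,a)-V_t^-(z)\le2\alpha_t-\min_{a\ne\hat a}\big[\hat V_t(z)-\hat Q_t(z,a)\big].\tag{6}$$
Since $\alpha_t$ is nonincreasing, it follows that $0\le\Lambda_t\le2\alpha_t$.

For part 2, take $Y_t=\hat Z_{t+1}$. The system has three modes, determined by the history, and it starts in the neutral mode.

- In the *high* mode, the reward is $\hat r_t+\varepsilon_t$ and the law of $Y_t$ maximizes $\mu V_{t+1}^+$ over $\mathcal P_t(z,a)$. This mode is permanent.
- In the *low* mode, the reward is $\hat r_t-\varepsilon_t$ and the law of $Y_t$ minimizes $\mu V_{t+1}^-$. This mode is also permanent.
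- In the *neutral* mode, suppose the first entry of (4) attains the maximum. Then $\hat a$ starts the low mode and every other action starts the high mode, beginning with the current step. Otherwise, the reward is $\hat r_t$, the law of $Y_t$ maximizes $\mu\Lambda_{t+1}$, and the mode stays neutral.

Properties (AP1) and (AP2) hold. The optimal action values in the high mode are $Q^+$, and the value of $\pi$ in the low mode is $V^-$. So (5) and induction give $V_t(h)-V_t^\pi(h)\ge\Lambda_t(z)$ at every neutral history. ∎

Thus no bound that depends only on the model, the metric and the errors can be smaller than $\Lambda$. When $\hat r=0$ and $\delta=0$, we get $\Lambda_1=2\sum_t\varepsilon_t$, so Theorem 2 is attained. In this example all actions are tied. We now show that ties and near ties are rare.

### 3.2 Systems with generic action bonuses

For $\theta\in\mathbb R^{T\times\mathsf A}$, let $M_\theta$ be the system $M$ with rewards $R_t+\theta_{t,A_t}$. The vector $\theta$ is part of the problem and is known before planning. One may think of it as a schedule of prices for the actions. Any generator for $M$ becomes a generator for $M_\theta$, with the same errors, on adding $\theta_{t,a}$ to $\hat r_t(z,a)$.

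**Assumption 1.** The coordinates $\theta_j$ of $\theta$ are independent and have hazard rate at most $\lambda$. That is,
$$\mathbb P(\theta_j>s+u)\ge e^{-\lambda u}\,\mathbb P(\theta_j>s)\qquad\text{for all } s\in\mathbb R,\ u\ge0.$$

Exponential, Laplace, logistic and Gumbel laws with scale $1/\lambda$ and any location satisfy the assumption. It implies that each $\theta_j$ has a density bounded by $\lambda$. It also implies, by integrating over level sets, that every bounded nondecreasing $f\ge0$ satisfies
$$\mathbb E f(\theta_j-u)\ge e^{-\lambda u}\,\mathbb Ef(\theta_j),\qquad u\ge0.\tag{7}$$

Let $V^\theta$ and $Q^\theta$ be the optimal value functions of $M_\theta$. Let $\pi^\theta$ be the optimal policy that breaks ties in a fixed order. Define
$$g_t(h,a)=V_t^\theta(h)-Q_t^\theta(h,a),\qquad g_t(h)=\min_{a\ne\pi_t^\theta(h)}g_t(h,a),\qquad p_{t,a}(\theta)=\mathbb P^{\pi^\theta}(A_t=a).$$

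The histories visited by $\pi^\theta$ depend on all the bonuses, including future ones. So we cannot condition on $H_t$ and then treat $\theta_{t,a}$ as fresh noise. The next lemma avoids this difficulty by showing that changes in earlier decisions have a favorable sign. We write $e_j$ for a coordinate vector.

**Lemma 5.** *Let $\theta'=\theta+ue_{t,a}$ with $u>0$.*

1. ***Stability:** For $s<t$, we have $0\le Q_s^{\theta'}-Q_s^\theta\le u$. At time $t$, the value of action $a$ increases by $u$ and the other action values are unchanged.*
2. ***Switching:** Run $\pi^\theta$ and $\pi^{\theta'}$ together until the first time $\zeta$ at which they prescribe different actions. Then*
$$p_{t,a}(\theta')-p_{t,a}(\theta)\ge\mathbb P\big(\zeta=t,\ \pi_t^{\theta'}(H_t)=a\big).$$
*In particular, $p_{t,a}$ is nondecreasing in $\theta_{t,a}$.*

**Proof.** For a history $h$ at time $s\le t$, let $p(h)$ and $p'(h)$ be the probabilities of $\{A_t=a\}$ when $\pi^\theta$ and $\pi^{\theta'}$ are started from $h$. Evaluating each policy in the other's system gives
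$$u\,p(h)\le V_s^{\theta'}(h)-V_s^\theta(h)\le u\,p'(h).$$
Value functions after time $t$ do not change, so part 1 follows. The same inequalities give $p'\ge p$ at every such history. Finally,
$$p_{t,a}(\theta')-p_{t,a}(\theta)=\mathbb E\big[(p'-p)(H_\zeta);\ \zeta\le t\big].$$
The integrand is nonnegative, and it equals $1$ on the event in part 2. ∎

### 3.3 A second-order bound

Fix a system $M$ and numbers $\alpha_1\ge\dots\ge\alpha_T\ge0$. Let $W(\theta)$ be the largest loss of an $\alpha$-admissible policy in $M_\theta$. The admissible pairs $(\theta,\pi)$ form a closed set and the policy space is compact, so $W$ is upper semicontinuous and hence measurable.

The quantity $W(\theta)$ bounds the loss of every AIS policy of every generator of accuracy $\alpha$ for $M_\theta$. The compression, the model and the metric may all depend on $\theta$. Our main result is the following.

**Theorem 6.** *Under Assumption 1, the following hold for every system $M$.*

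1. ***Agreement with the optimal policy:** With probability at least $1-2\lambda\sum_t\alpha_t$, over $\theta$ and the trajectory of $\pi^\theta$, every $\alpha$-admissible policy agrees with $\pi^\theta$ along the whole trajectory.*
2. ***Second-order loss:***
$$\mathbb E_\theta W(\theta)\le\min\Big\{2\alpha_1,\ \ 4\lambda\sum_{t=1}^T\alpha_t^2\Big\}.$$
3. ***Leading constant:***
$$\mathbb E_\theta W(\theta)\le2\lambda e^{2\lambda\alpha_1}\sum_{t=1}^T\alpha_t^2+16\,T^2|\mathsf A|^T\lambda^2\alpha_1^3.$$
*For fixed $T$ and $|\mathsf A|$, this is $(2+o(1))\lambda\sum_t\alpha_t^2$ as $\lambda\alpha_1\to0$, uniformly over systems.*

**Proof.** Put $x_t=2\alpha_t$. Define the time of the first near tie by
$$\tau=\min\{t:g_t(H_t)\le x_t\},$$
with $\tau=\infty$ if there is none. By (3), every admissible policy agrees with $\pi^\theta$ before $\tau$. So $(\tau,H_\tau)$ has the same law under all these policies. We denote the corresponding probabilities, for fixed $\theta$, by $\mathbb P^\theta$.

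For $a\ne a'$, the difference $Q_t^\theta(h,a)-Q_t^\theta(h,a')$ equals $\theta_{t,a}$ plus a function of the other coordinates. Almost surely, therefore, none of these differences equals $x_t$. We discard the exceptional values of $\theta$. Times with $x_t=0$ then have $\mathbb P^\theta(\tau=t)=0$ and can be ignored.

*Parts 1 and 2.* Consider a trajectory of $\pi^\theta$ with $\tau=t$ and $A_t=a$, and lower $\theta_{t,a}$ by $x_t$. For $s<t$ we have $g_s(H_s)>x_s\ge x_t$, so by stability these decisions do not change. At time $t$ we have $g_t(H_t)<x_t$, so $a$ is no longer optimal. The switching inequality gives
$$\mathbb P^\theta\big(\tau=t,\ \pi_t^\theta(H_t)=a\big)\le p_{t,a}(\theta)-p_{t,a}(\theta-x_te_{t,a}).\tag{8}$$
Consequently,
$$\mathbb E_\theta\mathbb P^\theta(\tau=t)\stackrel{(a)}{\le}(1-e^{-\lambda x_t})\sum_a\mathbb E_\theta\, p_{t,a}(\theta)\stackrel{(b)}{\le}\lambda x_t,\tag{9}$$
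where $(a)$ applies (7) conditionally on the other coordinates and $(b)$ uses $\sum_ap_{t,a}=1$. Summing over $t$ proves part 1.

For an admissible $\pi$,
$$\ell(\pi)=\mathbb E^\pi\big[(V_\tau^\theta-V_\tau^\pi)(H_\tau);\ \tau\le T\big]\le\sum_tx_t\,\mathbb P^\theta(\tau=t).$$
The right side does not depend on $\pi$ and is at most $x_1$. Together with (9), this proves part 2.

*Part 3.* Telescoping the optimal values gives
$$\ell(\pi)=\mathbb E^\pi\sum_tg_t(H_t,A_t).$$
The terms before $\tau$ vanish. We bound the term at $\tau$ and the later terms by quantities that do not depend on $\pi$.

By (3), the term at $\tau$ contributes at most
$$\sum_{t,a}\int_0^{x_t}\mathbb P^\theta\big(\tau=t,\ u<g_t(H_t,a)<x_t\big)\,du.\tag{10}$$
On the event in (10), the optimal policies for $\theta+ue_{t,a}$ and $\theta+x_te_{t,a}$ both follow $\pi^\theta$ before time $t$, by stability. At time $t$, the second chooses $a$ and the first does not. So the probability is at most
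$$p_{t,a}(\theta+x_te_{t,a})-p_{t,a}(\theta+ue_{t,a}).$$
By two applications of (7), the expectation of this difference is at most
$$(1-e^{-\lambda(x_t-u)})\,\mathbb E_\theta\, p_{t,a}(\theta+x_te_{t,a})\le\lambda(x_t-u)e^{\lambda x_1}\,\mathbb E_\theta\, p_{t,a}(\theta).$$
Hence (10) has expectation at most $\frac12\lambda e^{\lambda x_1}\sum_tx_t^2$.

For the later terms, fix a pair $(h_t,a_t)$ with prefixes $(h_i,a_i)$, and define
$$\Delta_i=Q_i^\theta(h_i,a_i)-\max_{a\ne a_i}Q_i^\theta(h_i,a).$$
Suppose an admissible policy collects a nonzero term at $(h_t,a_t)$ with $\tau=s<t$. Then $|\Delta_t|\le x_1$ by (3). Also $|\Delta_s|\le x_1$: this follows from the definition of $\tau$ if $a_s=\pi_s^\theta(h_s)$, and from (3) otherwise.

Each $\Delta_i$ equals $\theta_{i,a_i}$ plus a function of the other coordinates, and $\Delta_t$ does not depend on $\theta_{s,a_s}$. Integrating first over $\theta_{s,a_s}$ and then over $\theta_{t,a_t}$ shows that both inequalities hold with probability at most $(2\lambda x_1)^2$.

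Under any policy, $(h_t,a_t)$ has probability at most $\prod_{i<t}P_i(y_i\mid h_i,a_i)$. These products sum to $|\mathsf A|^t$ over all $(h_t,a_t)$. Each term is at most $x_1$, so the later terms contribute at most
$$\binom T2|\mathsf A|^T(2\lambda x_1)^2x_1\le16\,T^2|\mathsf A|^T\lambda^2\alpha_1^3$$
in expectation. ∎

**Remark 7.** Suppose the bonuses are independent with densities bounded by $\phi$, as for uniform or Gaussian laws. A nondecreasing $f$ with values in $[0,1]$ satisfies $\int[f(s)-f(s-u)]\,ds\le u$. So the right side of (8) has expectation at most $\phi x_t$, and parts 1 and 2 hold with $\lambda=|\mathsf A|\phi$.

Theorem 6 fixes the system before $\theta$ is drawn. For total variation, one may instead fix the model and let the *system* depend on $\theta$. In other words, the computable bound of Theorem 4 is itself of second order.

**Corollary 8.** *In the setting of Sec. 3.1, use total variation and replace $\hat r_t(z,a)$ by $\hat r_t(z,a)+\theta_{t,a}$. Suppose that Assumption 1 holds and that $\alpha$ satisfies (2) for all $\theta$. Then, for every $z$,*
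$$\mathbb E_\theta\Lambda_1(z)\le4\lambda\sum_t\alpha_t^2+\sum_t\delta_t\alpha_{t+1}.$$

**Proof.** Regard the model as a system with $Y_t=\hat Z_{t+1}$, and define $g_t$ and $\tau$ for this system. We always have $0\le\Lambda_t\le2\alpha_t$. If $g_t(z)>2\alpha_t$, then the first entry of (4) is negative by (6), and (1) gives
$$\Lambda_t(z)\le\hat P_t(\cdot\mid z,\hat a)\Lambda_{t+1}+\delta_t\alpha_{t+1}.$$
Iterating until $\tau$ gives $\Lambda_1(z)\le\sum_t2\alpha_t\mathbb P^\theta(\tau=t)+\sum_t\delta_t\alpha_{t+1}$. Now apply (9). ∎

Bounds that depend on the history also become superlinear.

**Corollary 9.** *Suppose Assumption 1 holds. Let a deterministic policy $\pi$ and functions $\xi_t$ depend measurably on $\theta$ and satisfy $V_t^\theta-V_t^\pi\le\xi_t$. Put $\xi=\max_t\xi_t(H_t)$ along the trajectory of $\pi$. Then, for $q>1$,*
$$\mathbb E_\theta\,\ell(\pi)\le2(\lambda T)^{\frac{q-1}{q+1}}\,(\mathbb E\,\xi^q)^{\frac2{q+1}},$$
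*where the last expectation is over $\theta$ and the trajectory.*

**Proof.** Let $D$ be the value of $V^\theta-V^\pi$ at the first disagreement of $\pi$ and $\pi^\theta$, with $D=0$ if there is none. Then $\mathbb E_\theta\ell(\pi)=\mathbb ED$ and $D\le\xi$. At the disagreement, $g_t(H_t)\le D$. So (9), applied with all $x_t=y$, gives $\mathbb P(0<D\le y)\le\lambda Ty$. Therefore
$$\mathbb ED\le\lambda Ty^2+y^{1-q}\,\mathbb E\xi^q.$$
Choose $y$ to make the two terms equal. ∎

### 3.4 Lower bounds

**Proposition 10.** *Let $\mathsf A=\{0,1\}$, and let the bonuses be independent and exponential with rate $\lambda$.*

1. ***The constant $2$ is exact:** There is a system such that, for every $\alpha_1\ge\dots\ge\alpha_T\ge0$, suitable generators of accuracy $\alpha$, depending on $\theta$, have expected loss at least*
$$2\lambda e^{-2\lambda\sum_t\alpha_t}\sum_t\alpha_t^2.$$
2. ***The horizon dependence is exact:** For every even $T$ and $\varepsilon>0$, there are a system and a generator, both fixed before $\theta$ is drawn, with $\varepsilon_t=\varepsilon$, $\delta_t=0$, and expected loss at least*
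$$\tfrac1{32}\min\{T\varepsilon,\ \lambda T^3\varepsilon^2\}.$$
*This is within a factor $128$ of part 2 of Theorem 6.*

**Proof.** Both systems have trivial observations. The variables $G_t=|\theta_{t,0}-\theta_{t,1}|$ are independent and exponential with rate $\lambda$. The actions with the larger bonuses are independent fair bits, and they are independent of the $G_t$.

For part 1, take $R_t=0$. Let $\tau$ be the first $t$ with $G_t<2\alpha_t$. Use the history as the AIS, with exact transitions, and put $\varepsilon_t=\alpha_t-\alpha_{t+1}$. The model's rewards are exact before $\tau$. For $t\ge\tau$, they are too high by $\varepsilon_t$ if $A_\tau$ has the smaller bonus, and too low by $\varepsilon_t$ otherwise.

The AIS policy errs only at $\tau$, where it loses $G_\tau$. Its expected loss is therefore
$$\sum_te^{-2\lambda\sum_{s<t}\alpha_s}\int_0^{2\alpha_t}\lambda ue^{-\lambda u}\,du,$$
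which is at least the stated bound.

For part 2, let $n=T/2$. Take $R_t=0$ for $t\le n$ and $R_t=\varepsilon(-1)^{A_1+\dots+A_n}$ for $t>n$. Use a one-point AIS with $\hat r=0$, to which the bonuses are then added. The AIS policy always takes the action with the larger bonus.

With probability $1/2$, the resulting parity is odd. Changing one action then gains $b-G$, where $b=T\varepsilon$ and $G=\min_{t\le n}G_t$ is exponential with rate $\eta=n\lambda$. So the expected loss is at least
$$\tfrac12\mathbb E(b-G)^+\ge\tfrac b4\big(1-e^{-\eta b/2}\big)\ge\tfrac b8\min\{1,\eta b/2\}.\tag{11}$$
This gives the claim. Theorem 6, with $\alpha_t=(T-t+1)\varepsilon$, gives the upper bound $\min\{2T\varepsilon,4\lambda T^3\varepsilon^2\}$. ∎

### 3.5 Examples

The usual estimates of $\rho_{\mathfrak F}(\hat V_t)$ are unaffected by the bonuses. Hence a fixed generator has one accuracy that is valid for all $\theta$.

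1. **Total variation.** Suppose $\hat r_t\in[0,1]$ before the perturbation. Then $\hat V_t-\sum_{s\ge t}\max_a\theta_{s,a}$ takes values in $[0,T-t+1]$. For constant errors we may therefore take $\alpha_t\le T\varepsilon+T^2\delta/4$. Theorem 2 gives the loss bound $2(T\varepsilon+T^2\delta/4)$, whereas Theorem 6 gives
$$\mathbb E_\theta\,\ell(\pi)\le4\lambda T\,(T\varepsilon+T^2\delta/4)^2.$$

2. **Wasserstein distance.** If $\hat r_t$ and $\hat P_t$ are Lipschitz in $z$ with constants $L_r$ and $L_p$, then $\|\hat V_t\|_{\rm Lip}\le L_r+L_p\|\hat V_{t+1}\|_{\rm Lip}$ for every $\theta$. The $O(\varepsilon+\delta)$ bound for Lipschitz latent models becomes $O(\lambda(\varepsilon+\delta)^2)$.

3. **Certainty equivalence.** Bozkurt et al. (2026, Corollary 1) bound, at every history, the loss from applying an optimal state-feedback policy to a state estimate. For Lipschitz models, their bound is linear in a uniform bound on the estimation error. Neither this error nor the Lipschitz estimates depend on $\theta$. For finite action and observation sets, Theorem 6 makes the expected loss quadratic in the estimation error.

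### 3.6 Discussion and related work

The recursions for $Q^+$ and $V^-$ are those of robust dynamic programming (Givan et al., 2000; Iyengar, 2005). Bellman equations for regret were studied by Rigter et al. (2021). Recursion (4) is exact because a partially observed system may behave differently at two histories with the same AIS.

Theorem 6 is a smoothed analysis in the sense of Spielman and Teng (2004). For deterministic systems, (9) is a form of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006); see Loff and Skomra (2024) for related results on deterministic games. In a stochastic system, two policies may differ only on an exponentially unlikely event, so the optimal policy need not be isolated. Lemma 5 controls only the first near tie on the optimal trajectory, and that turns out to be enough. The use of (7) comes from the analysis of perturbed-leader algorithms (Kalai and Vempala, 2005; Abernethy et al., 2015).

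The observation that a margin gives faster rates is due, in reinforcement learning, to Farahmand (2011). Here the margin is proved, with no dependence on the number of states. Our model also differs from that of Rust (1987), where fresh payoff shocks are revealed at each decision and cannot influence earlier actions.

The improvement has limits. Theorem 6 averages over $\theta$, and Sec. 3.1 shows that it cannot hold for every $\theta$. It improves on $2\alpha_1$ when the errors are small relative to the perturbation, for example when $\alpha_1<1/(2\lambda T)$. Proposition 10 shows that a restriction of this order is necessary. Finally, the value estimate in Theorem 2 remains of first order, since adding a constant to $\hat r_t$ shifts $\hat V_t$.

## 4. Infinite-horizon discounted systems

### 4.1 Model and time-homogeneous AIS

Now let the rewards be bounded and discounted by $\gamma\in(0,1)$. A time-homogeneous generator has one model $(\hat P,\hat r)$ and errors $(\varepsilon,\delta)$. Let $\hat V$ be the optimal discounted value of the model. The generator has *accuracy* $\alpha$ if
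$$\alpha\ge\frac{\varepsilon+\gamma\rho_{\mathfrak F}(\hat V)\delta}{1-\gamma}.$$
Its AIS policies are the stationary greedy policies of the model, composed with the compressions. The infinite-horizon theorem of Subramanian et al. (2022) states that Theorem 2 holds with $\alpha_t=\alpha$. Hence (3) holds as well.

Fix a *context* $C_t$, which is a function of $H_t$ with values in a finite set $\mathsf C$. For $\theta\in\mathbb R^{\mathsf C\times\mathsf A}$, let $M_\theta$ have rewards $R_t+\theta_{C_t,A_t}$. A bonus can now be collected repeatedly, so its effect on a decision may be cancelled later. Each of the following conditions prevents this.

- **(C1) Contexts recur rarely.** For some $c\in(0,1]$ and all $t,h,\pi$,
$$\mathbb E^\pi\Big[\sum_{s>t}\gamma^{s-t}\mathbf 1\{C_s=C_t\}\,\Big|\,H_t=h\Big]\le1-c.$$
- **(C2) The context determines the AIS.** We consider only generators for which $\hat Z_t$ is a time-independent function of $C_t$. In this case, put $c=1$.

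Condition (C1) places no restriction on the generator. Condition (C2) places none on $\gamma$, and it holds for any finite AIS if we take $C_t=\hat Z_t$. For model approximation in a finite MDP, this means perturbing the reward table.

### 4.2 A second-order bound

**Theorem 11.** *Assume (C1) or (C2). There is a measurable function $B(\theta,\alpha)$ that bounds the loss of every AIS policy of accuracy $\alpha$ in $M_\theta$ and has the following properties.*

1. ***Expected loss:** Under Assumption 1,*
$$\mathbb E_\theta B(\theta,\alpha)\le\frac{8\lambda\alpha^2}{c^2(1-\gamma)}.$$
2. ***Almost every bonus vector:** For Lebesgue-almost every $\theta$, there is a finite $K(\theta)$ such that $B(\theta,\alpha)\le K(\theta)\alpha^2$ for all $\alpha>0$.*

**Proof.** Let $J(\theta)=V_1^\theta(h_1)$, and define $\pi^\theta$ as before. For $j\in\mathsf C\times\mathsf A$, put
$$p_j(\theta)=\mathbb E^{\pi^\theta}\sum_t\gamma^{t-1}\mathbf 1\{(C_t,A_t)=j\},\qquad\text{so that}\qquad\sum_jp_j(\theta)=\frac1{1-\gamma}.$$
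These functions are measurable because $Q^\theta$ is continuous in $\theta$. The function $J$ is a supremum of affine functions, and $p(\theta)$ is a subgradient of it. Hence $p_j$ is nondecreasing in $\theta_j$, and
$$J(\theta)-J(\theta-ye_j)=\int_0^yp_j(\theta-ue_j)\,du.\tag{12}$$

Fix an AIS policy $\pi$, and put $x=2\alpha$. Let $\tau$ be the first time at which $\pi$ gives positive probability to an action $\hat a$ other than the action of $\pi^\theta$. Define
$$w_j=\mathbb E^{\pi^\theta}\big[\gamma^{\tau-1};\ \tau<\infty,\ (C_\tau,A_\tau)=j\big].$$
By (3), $\ell(\pi)\le x\sum_jw_j$.

Consider a history $H_\tau$ counted in $w_j$. From this history, the expected discounted number of visits to $j$ under $\pi^\theta$ is at least $1$. We claim that some continuation loses at most $x$ and has at most $1-c$ expected discounted visits to $j$.

- Under (C1), play $\hat a$ and then act optimally. The loss is at most $x$ by (3). The pair $j$ is not visited at time $\tau$, and (C1) bounds the later visits.
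- Under (C2), use a deterministic stationary greedy policy of the model that chooses $\hat a$ at $\hat Z_\tau$. It is an AIS policy, so it loses at most $x$. It chooses $\hat a$ whenever the context equals $C_\tau$, so it never visits $j$.

Modify $\pi^\theta$ by using this continuation at the histories counted in $w_j$. Evaluating the modified policy at $\theta-ye_j$ gives, for $y\ge0$,
$$J(\theta-ye_j)\ge J(\theta)-xw_j-y\big(p_j(\theta)-cw_j\big).$$
Take $y=2x/c=4\alpha/c$, use (12), and sum over $j$. We obtain
$$\ell(\pi)\le x\sum_jw_j\le B(\theta,\alpha):=\sum_j\int_0^{4\alpha/c}\big[p_j(\theta)-p_j(\theta-ue_j)\big]\,du.$$

By (7), the $j$th integrand has expectation at most $\lambda u\,\mathbb E_\theta p_j(\theta)$. Integrating and summing proves part 1.

For part 2, a monotone function of one variable is differentiable almost everywhere. Since $p_j$ is also bounded, Fubini's theorem shows that
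$$\sup_{u>0}\frac{p_j(\theta)-p_j(\theta-ue_j)}{u}<\infty$$
for almost every $\theta$. There are finitely many $j$, so part 2 follows. ∎

Here $\alpha$ is the accuracy in the perturbed system. For general contexts, $\rho_{\mathfrak F}(\hat V)$ may depend on $\theta$.

### 4.3 Periodic bonuses and lower bounds

Take $C_t=t\bmod m$. Any generator for $M$ gives one for $M_\theta$ on appending $C_t$ to the AIS and applying $\mathfrak F$ to each phase separately. The estimates of $\rho_{\mathfrak F}(\hat V)$ are then independent of $\theta$, as in Sec. 3.5.

Condition (C1) holds exactly when $\gamma^m<1/2$, with $c=(1-2\gamma^m)/(1-\gamma^m)$. In that case, for every system and almost every $\theta$, all AIS policies have loss $O(\alpha^2)$. Both this threshold and the factor $1/(1-\gamma)$ in Theorem 11 are sharp.

**Proposition 12.** *Let $\mathsf A=\{0,1\}$ and $C_t=t\bmod m$.*

1. ***Threshold:** If $\gamma^m\ge1/2$, there is a system with the following property. For every $\theta$ with $\max_i|\theta_{i,1}-\theta_{i,0}|<1$, a sequence of generators with accuracies $\alpha\to0$ has loss $\alpha^{1+o(1)}$.*
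2. ***Horizon dependence:** Let $\gamma\ge1/2$ and $m=\lceil2/(1-\gamma)\rceil$, and let the bonuses be independent and exponential with rate $\lambda$. For every $\alpha>0$, there are a system and a generator of accuracy $\alpha$ that satisfy (C2), and also (C1) with $c=5/6$, whose expected loss is at least an absolute constant times $\min\{\alpha,\lambda\alpha^2/(1-\gamma)\}$.*

**Proof.** For part 1, put $\beta=\gamma^m$. Since $\beta^i\le\sum_{k>i}\beta^k$ for all $i\ge0$, the greedy expansion gives digits $b_i\in\{0,1\}$ with $\sum_{i\ge1}b_i\beta^i=1$.

Let the observations be independent fair bits, and let $N$ be the first $t$ with $Y_t=1$. The reward is zero up to time $N$ and is $2^{-N^2}A_{N+1}$ at time $N+1$. Afterwards the system prescribes the actions. The prescribed action is $b_i$ at time $N+1+im$ if $A_{N+1}=0$, and it is $0$ in all other cases. The reward is $0$ for following the prescription and $-1$ for each violation.

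For the stated $\theta$, following the prescription is strictly optimal. Because $\sum_ib_i\beta^i=1$, the two choices at time $N+1$ collect the same discounted bonus. So action $1$ is better by exactly $2^{-N^2}$.

The $k$th generator uses the history as its AIS. It is exact, except that it reverses the sign of the reward $2^{-k^2}A_{k+1}$ when $N=k$. Its accuracy is $\alpha=2^{1-k^2}/(1-\gamma)$. Its loss is $(\gamma/2)^k2^{-k^2}$, which is $\alpha^{1+o(1)}$ as $k\to\infty$.

For part 2, we have $1/32\le\gamma^m\le e^{-2}$, which gives (C1) with $c=5/6$. Let $\varepsilon=(1-\gamma)\alpha$. Take $R_t=0$ for $t\le m$ and $R_t=\varepsilon(-1)^{A_1+\dots+A_m}$ for $t>m$. Use $\hat Z_t=C_t$, with model reward equal to the bonus.

With probability $1/2$, the parity under the AIS policy is odd. Changing one of the first $m$ actions then gains at least $2\gamma^m\alpha-G$, where $G$ is exponential with rate $m\lambda$ and is independent of the parity. Apply (11) with $b=\alpha/16$ and $\eta=m\lambda$. ∎

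## 5. Conclusion

We determined the exact worst-case loss of planning with a finite AIS model. We also showed that the first-order AIS bound is approached only when near ties are common along the optimal trajectory. One random bonus per time and action makes such ties rare in every system, and the loss becomes quadratic in the prediction errors. We found the optimal horizon dependence, the exact leading constant for a finite horizon, and the exact threshold for periodic bonuses.

Two questions remain open. The first is whether almost every time-homogeneous reward function of a finite POMDP has quadratic AIS loss when $\gamma\ge1/2$; the system in part 1 of Proposition 12 is not a finite POMDP. The second is whether, for a generator fixed before the bonuses are drawn, the loss is bounded by the mean-square prediction error times a polynomial in the horizon.
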